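# A Direct Proof of the Optimality Condition for Least-squares Approximation of an Improper Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Knol and ten Berge fitted a non-negative definite matrix to an improper correlation matrix by least squares, keeping a positive diagonal and a positive definite submatrix fixed. They showed that a stationary solution gives the unique global minimum if and only if a certain matrix $B_{22}$ is non-negative definite. Both directions are obtained here from one elementary identity, without duality theory, second-order optimality conditions or matrix inversion. The same proof covers a singular fixed submatrix. It also follows that the rank of the solution is at most the number of positive eigenvalues of the given matrix.

*Key words:* improper correlation matrix, nearest correlation matrix, constrained least squares, global minimum.

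---

Correlations that are estimated one pair at a time need not form a non-negative definite matrix. Knol and ten Berge (1987, 1989) proposed replacing such a matrix by the nearest proper one, leaving the variances and a block of trusted correlations unchanged.

Specifically, let $R=[r_{ij}]$ be a symmetric $n\times n$ matrix, and let $n=n_1+n_2$ with $0\le n_1<n$. Block subscripts 1 and 2 refer to the first $n_1$ and the last $n_2$ indices, and a single block subscript selects rows. We write $X\ge 0$ for non-negative definiteness, $X>0$ for positive definiteness, and $\|X\|^2=\operatorname{tr}X'X$. The problem is to minimize

$$e(G)=\tfrac12\|G-R\|^2 \tag{1}$$

over the *feasible* matrices, which are the symmetric matrices $G$ with

$$G\ge 0,\qquad G_{11}=R_{11},\qquad \operatorname{Diag}(G_{22})=\operatorname{Diag}(R_{22}). \tag{2}$$

It is assumed that $R_{11}\ge 0$ and that $r_{kk}>0$ for $k>n_1$. Zero variances are dealt with after the theorem.

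The main result of Knol and ten Berge (1987) is a necessary and sufficient condition for their algorithm to have reached the global minimum, given $R_{11}>0$. They recast the problem as a semi-infinite program and list nine properties that make a theorem of Shapiro (1985) applicable. They then use $R_{11}^{-1/2}$ to construct the $n\times n$ dual matrix which that theorem requires. A singular $R_{11}$ needs a separate reduction, also due to Shapiro. (All comparisons below are with this 1987 report. Only the abstract of the 1989 journal version was consulted.)

Later work on factored semidefinite programs offers two shorter routes to conditions of this kind. The first takes the existence of a dual matrix from convex programming theory, and identifies it through the uniqueness of the multipliers (Journée, Bach, Absil & Sepulchre, 2010, Theorem 3; Boumal, Voroninski & Bandeira, 2020, Propositions 2.8 and 2.10; see Boumal, 2015, for fixed positive definite blocks). The second obtains necessity from the second-order optimality conditions at a rank-deficient factor, under a regularity assumption on the constraints (Burer & Monteiro, 2003; Journée et al., 2010, Theorem 6; Boumal et al., 2020, Proposition 3.1).

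The proof below borrows from the second route the idea of adding a column to the factor, but it needs neither body of theory. Two factors are made to agree in their first $n_1$ rows, and the difference between their losses is computed exactly. Sufficiency, uniqueness and necessity can all be read from the result.

## The algorithm and its stationary solutions

Knol and ten Berge write $G=AA'$, where $A$ is of order $n\times m$ with rows $a_k'$. They fix $A_1$ such that $A_1A_1'=R_{11}$. For each $k>n_1$ in turn they minimize

$$\sum_{j\ne k}(a_k'a_j-r_{kj})^2$$

over the sphere $a_k'a_k=r_{kk}$, by the method of ten Berge and Nevels (1977). On that sphere, this sum is the part of $e(AA')$ that depends on $a_k$. When no row can be improved, each gradient is normal to its sphere, so there are unique numbers $\theta_k$ with

$$\sum_{j=1}^n(a_k'a_j-r_{kj})\,a_j=\theta_k a_k\qquad (k>n_1). \tag{3}$$

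Define

$$\Theta=\operatorname{Diag}(0,\ldots,0,\theta_{n_1+1},\ldots,\theta_n),\qquad M=AA'-R-\Theta .$$

Then (3) says that the last $n_2$ rows of $MA$ vanish:

$$M_2A=0. \tag{4}$$

This is the transpose of equation (10) of Knol and ten Berge (1987). Their condition concerns the lower right block of $M$,

$$B_{22}=A_2A_2'-R_{22}-\Theta_{22}.$$

We call $A$ *stationary* if $AA'$ is feasible and (4) holds. Nothing else about the algorithm will be used, and $m$ is arbitrary. Appending zero columns to $A$ preserves $AA'$, $M$ and stationarity.

## The necessary and sufficient condition

**Lemma 1.** Let $A$ be stationary. Let $Y=A+D$ be such that $YY'$ is feasible and $D_1=0$. Then

$$e(YY')-e(AA')=\operatorname{tr}D_2'B_{22}D_2+\tfrac12\|YY'-AA'\|^2. \tag{5}$$

*Proof.* Put $H=YY'-AA'=DA'+AD'+DD'$. Its diagonal is zero, so $\operatorname{tr}\Theta H=0$. Expanding the square in (1) gives

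$$e(YY')-e(AA')-\tfrac12\|H\|^2=\operatorname{tr}(AA'-R)H=\operatorname{tr}MH=2\operatorname{tr}D'MA+\operatorname{tr}D'MD .$$

Because $D_1=0$, we have $D'MA=D_2'M_2A=0$ and $D'MD=D_2'B_{22}D_2$. ∎

**Theorem.** Let $R_{11}\ge0$, let $r_{kk}>0$ for $k>n_1$, and let $A$ be stationary. Then $AA'$ minimizes (1) subject to (2) if and only if $B_{22}\ge0$. In that case it is the only minimizer.

*Proof.* Suppose that $B_{22}\ge0$, and let $G$ be feasible. Write $G=YY'$, appending zero columns so that $Y$ and $A$ have the same order. Since $Y_1Y_1'=R_{11}=A_1A_1'$, the rows of $Y_1$ have the same inner products as those of $A_1$. Hence an orthogonal transformation carries the former to the latter. Applying it to all rows of $Y$, we may assume that $Y_1=A_1$. Now (5) gives

$$e(G)\ge e(AA')+\tfrac12\|G-AA'\|^2,$$

so $AA'$ is the unique minimizer.

Conversely, suppose that $AA'$ is a minimizer. Take any $v\in\mathbb R^{n_2}$, and let $u\in\mathbb R^n$ consist of $n_1$ zeros followed by $v$. For small $t>0$ put

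$$Y=[\,SA\mid t^{1/2}u\,], \tag{6}$$

where $S$ is diagonal, with $s_{kk}=1$ for $k\le n_1$ and $s_{kk}=(1-tu_k^2/r_{kk})^{1/2}$ for $k>n_1$. Then $Y$ has the same first $n_1$ rows and the same row lengths as $[A\mid0]$, so Lemma 1 applies to this pair. From $S=I+O(t)$ we get $D_2=[\,O(t)\mid t^{1/2}v\,]$ and $YY'-AA'=O(t)$. Thus (5) gives

$$0\le e(YY')-e(AA')=t\,v'B_{22}v+O(t^2).$$

Dividing by $t$ and letting $t\downarrow0$ yields $v'B_{22}v\ge0$. ∎

For $R_{11}>0$ this is the theorem of Knol and ten Berge. For singular $R_{11}$ it shows that their condition can be applied as it stands, with no preliminary reduction.

The assumption $r_{kk}>0$ costs nothing in comparison with their result. Their statement of the problem allows zero variances, but their proof requires a positive definite feasible matrix (their property P4), which excludes them. Our proof of sufficiency does not use the assumption, and necessity fails without it. Indeed, for $n_1=1$ and $R=A=\operatorname{Diag}(1,0)$, the fit is perfect and (4) holds for every $\theta_2$, so $B_{22}=-\theta_2$ can be negative. If $r_{kk}=0$, row and column $k$ of every feasible matrix vanish. Variable $k$ can therefore be deleted beforehand, which changes (1) only by a constant.

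Knol and ten Berge (1987) also proved that the minimizer can be nonsingular only if $R>0$. They reported the following stronger property as an empirical observation. For the nearest correlation matrix without a fixed block, it was proved by Higham (2002).

**Lemma 2.** Let $R_{11}\ge0$ and $r_{kk}>0$ for $k>n_1$. Then the rank of the minimizer $G^*$ is at most the number of positive eigenvalues of $R$.

*Proof.* A minimizer exists because the feasible set is compact and contains the block-diagonal matrix with blocks $R_{11}$ and $\operatorname{Diag}(R_{22})$. Write $G^*=AA'$. No row of $A_2$ can be improved, so $A$ is stationary, and $B_{22}\ge0$ by the theorem. The diagonal elements of $B_{22}$ are the numbers $-\theta_k$, hence $-\Theta\ge0$.

Let $x\neq0$ lie in the column space of $A$. By (4), $M_{21}x_1=-B_{22}x_2$. Since $M_{11}=0$, it follows that $x'Mx=-x_2'B_{22}x_2\le0$. Therefore

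$$x'Rx=x'G^*x-x'Mx-x'\Theta x\ \ge\ x'G^*x>0 .$$

Thus $R$ is positive definite on a subspace of dimension $\operatorname{rank}(G^*)$, and has at least that many positive eigenvalues. ∎

## Two numerical examples

The first example shows that the theorem reaches cases in which no dual matrix exists. Let $n_1=2$ and

$$R=\begin{bmatrix}1&1&.5\\1&1&-.5\\.5&-.5&1\end{bmatrix},\qquad A=\begin{bmatrix}1&0\\1&0\\0&1\end{bmatrix}.$$

With $\theta_3=0$ we have $M_2=(-.5,\ .5,\ 0)$, so (4) holds and $B_{22}=0$. Hence $G^*=AA'$ is the minimizer. A dual matrix $B$ would have to satisfy $G^*B=0$ and to agree with $G^*-R$ in the positions not fixed by (2). The first requirement makes the third row of $B$ zero, whereas the second demands $b_{31}=-.5$.

The second example shows that the algorithm can stop at a non-optimal solution, even when $m=n$. Let $n=6$ and $n_1=0$, and let $R$ be the circulant matrix with first row

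$$(1,\ .8,\ -.6,\ -.7,\ -.6,\ .8).$$

Its smallest eigenvalue is $-1.1$. Take $a_k'=(\cos(k\pi/3),\ \sin(k\pi/3),\ 0,0,0,0)$ and $\theta_k=-.1$. Element $(i,j)$ of $M=B_{22}$ is then $.1$ for even $i-j$ and $-.3$ for odd $i-j$. The even-numbered rows of $A$ sum to zero, as do the odd-numbered rows, so (4) holds. Since the diagonal of $B_{22}$ is positive, (5) shows that every feasible change of a single row increases the loss. The algorithm therefore cannot leave $A$.

However, the vector $v$ of ones gives $v'B_{22}v=-3.6$. Along the path (6),

$$YY'=(1-t)AA'+tvv',\qquad e(YY')=.87-3.6t+27t^2 ,$$

and at $t=1/15$ the loss has fallen to $.75$. At that point (4) holds with $\theta_k=-.3$, and the new $B_{22}$ has eigenvalues $0,0,0,.2,.2,1.4$. The global minimum has thus been reached.

## Discussion

Fixing $A_1$ is a device that Knol and ten Berge introduced for their algorithm. The simplification comes from retaining it in the proof. The constraint $G_{11}=R_{11}$ then needs no multipliers, so there is no dual matrix to construct or identify, and no reason for $R_{11}$ to be invertible.

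Identity (5) is a completion of the square, of the kind familiar for a quadratic function on a single sphere (e.g., Sorensen, 1982). It can also be viewed as an exact, finite counterpart of the Hessian formula of Journée et al. (2010, Lemma 5). Because it is exact, it applies to distant competitors, where it replaces weak duality, and to nearby ones, where it replaces the second-order conditions.

Like the original theorem, the present one decides whether a given stationary solution is optimal. It makes no claim about how often the algorithm ends at such a solution.
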